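# HOW MUCH PRECISION DOES MEAN POOLING NEED?

Claude

*Autonomous unpublished manuscript*

**The optimal margin of bounded bidirectional RoPE encoders**

## ABSTRACT

Normalized mean pooling can be injective in exact arithmetic, but how far apart can it keep two texts? We answer this for bidirectional RoPE transformers with bounded depth, bounded weight norms and pooled means bounded away from zero. For long texts of length $T$ and embedding dimension $d\ge4$, with any number of heads, the best achievable minimum distance is

$$\exp\big(-\widetilde\Theta(T/d+T^{1/(r+1)})\big).$$

For standard RoPE with rational base $b$ and head dimension $2J$, the integer $r$ is the algebraic degree of $b^{1/J}$. The first term is the familiar packing limit. The second survives at every width: almost every text has a twin, differing in a quarter of its positions, that all these encoders nearly identify with it. Conversely, one attention block with logits in $[-1,1]$ separates all pairs simultaneously at the stated rate. The main tool is a small-value estimate for integer polynomials at the rotary harmonics. The results are asymptotic and do not cover causal attention.

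## 1 INTRODUCTION

*Does Mean Pooling Erase Text?* (Anonymous, 2026) proves that normalized mean pooling is generically injective at fixed length, under a condition on the RoPE frequencies. Its Lemma A.5 treats full bidirectional attention, the mask of its primary model. The witness is built for one pair of texts at a time and sharpens attention as the length grows. That paper notes that its argument gives neither a separation margin nor an explicit parameter vector separating all pairs. Yet its numerical recovery criterion requires a margin larger than twice the representation error.

We determine how strong a quantitative version of the bidirectional theorem can be. Two obstructions are known. Changing one token moves a bounded encoder's pooled output by $O(1/T)$, following Hahn (2020). Packing exponentially many texts into $d$ dimensions forces a distance of $e^{-\Omega(T/d)}$. Both leave room for an inverse-polynomial margin in a sufficiently wide model.

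No such margin exists for bounded weights and depth. The true obstruction is a stretched exponential, and its exponent is an arithmetic property of the RoPE base. At head dimension 128, the exponent is $1/17$ for base $10^4$ and $1/33$ for base $10^6$.

**Contributions.** For the bidirectional encoders of Section 3.1, we prove:

1. **Weight-independent near-collisions:** pairs of very different texts that are close under every bounded encoder of bounded depth, at every width.
2. **A matching simultaneous witness:** one block that attains the optimal margin, up to a polylogarithmic factor in the exponent. It is explicit once $d$ exceeds its head count by three.
3. **Quantitative genericity:** the same exponent governs the worst pair fixed in advance when the weights of a fixed architecture are drawn from any density.

## 2 RELATED WORK

**Injectivity and collapse.** Nikolaou et al. (2026) prove generic injectivity of last-token states. Anonymous (2026) is our closest predecessor, and we reuse its anchor, token marker, cosine head and pooled determinant. Hahn (2020) and Barbero et al. (2024) show that long inputs differing in one token become hard to distinguish. Meyer et al. (2026) derive finite-precision limits by packing. We know of no earlier matching bounds for the minimum distance between pooled embeddings.

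**Rotary phases.** Viewing attention as a map on measures is standard (Sander et al., 2022). The preprint arXiv:2612.44736 compares rotary transformers on two words by integrating Lipschitz functions of token and phase. Appendix A uses the same viewpoint with analytic functions. Rational dependences among RoPE frequencies appear in arXiv:2612.34444, in a study of long-range decay.

**Small values of polynomials.** Reducing separation by mean statistics to lower bounds for polynomials is familiar from trace reconstruction (De et al., 2017; Nazarov & Peres, 2017). There one can evaluate on an arc, whereas bounded attention effectively supplies a sparse set of points. Our determinant argument and the comparison of $P(z)$ with $P(z^p)$ follow Roy (2008; 2010, Section 3). His resultant estimate in Roy (2010) loses $e^{O(T^2)}$ at degree $T$, while we can afford only $e^{T\operatorname{polylog}T}$. We obtain this through the choice of sample points and an energy bound for cyclotomic factors. The congruence argument in Lemma B.3 is a known device for zeros at $1$ (Borwein & Mossinghoff, 2000).

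## 3 OBSERVATION MODEL AND OPTIMAL SEPARATION

### 3.1 Encoders and Frequencies

Let $\mathcal V=\{1,\dots,q\}$ with $q\ge2$, and index positions by $0,\dots,T-1$. States lie in $\mathbb R^d$. After dividing states by $\sqrt d$, RMSNorm becomes

$$\mathcal N(z)=z/\sqrt{z^\top z+\epsilon},$$

where $0<\epsilon\le1$ is fixed. Internal gains and logit scaling are absorbed into adjacent matrices.

Starting from $z_i=E(x_i)$, each block sets $n_i=\mathcal N(z_i)$ and applies

$$
\begin{aligned}
s^h_{ij}&=(R_iW_Q^hn_i)^\top(R_jW_K^hn_j),\\
z_i&\leftarrow z_i+W_O\Big(\sum_{j=0}^{T-1}\operatorname{softmax}_j(s^h_{ij})\,W_V^hn_j\Big)_{h\le H},\\
z_i&\leftarrow z_i+W_3\big(\operatorname{SiLU}(W_1\mathcal N(z_i))\odot W_2\mathcal N(z_i)\big).
\end{aligned}
$$

Here $R_i$ rotates plane $\nu$ through $i\omega_\nu$, for $0\le\nu<J$. With final gain vector $g$, the observation is

$$m_\theta(x)=\frac1T\sum_i g\odot\mathcal N(z_i),\qquad F_\theta(x)=\frac{m_\theta(x)}{\|m_\theta(x)\|}.$$

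**Bounded encoders.** An encoder is *$B$-bounded* if the following are at most $B$:

- the Euclidean norms of the embeddings and of the rows of $W_1$;
- the absolute values of the entries of $g$;
- the operator norms of $W_Q^h$, $W_K^h$, $W_O$, $W_2$, $W_3$ and the stacked value matrix $W_V$.

The head count $H$ and the MLP width are arbitrary and are not tied to $d$. Define

$$\Delta^\star(T,d)=\sup_\theta\ \min_{x\ne x'\in\mathcal V^T}\|F_\theta(x)-F_\theta(x')\|.$$

The supremum runs over $B$-bounded encoders with at most $L$ blocks and $\|m_\theta(x)\|\ge1/B$ on $\mathcal V^T$. The last condition prevents normalization from magnifying an almost cancelled mean.

**Frequencies.** We assume throughout that the rational span of the $\omega_\nu$ is a real number field, and write $r$ for its degree. This holds for standard RoPE, $\omega_\nu=b^{-\nu/J}$ with rational $b>1$. It is preserved when each frequency is multiplied by a nonzero rational.

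For standard RoPE, $r$ is the least positive integer for which $b^{r/J}$ is rational. Indeed, all conjugates of $b^{1/J}$ have the same modulus, so its norm is $\pm b^{r/J}$.

| Base $b$, with $J=64$ | $10^4$ | $2^{16}$ | $5\cdot10^5$ | $10^6$ |
|---|---|---|---|---|
| Degree $r$ | 16 | 4 | 64 | 32 |
| Exponent $1/(r+1)$ | $1/17$ | $1/5$ | $1/65$ | $1/33$ |

The first column is the bidirectional GritLM family specified by Anonymous (2026).

**Conventions.** Positive constants $c,C$ may change between lines. They may depend on $q$, the frequencies, $\epsilon$, $B$, $L$ and parameters fixed in a statement. They never depend on $T$ or the texts. Outside Theorem 3, they do not depend on $d$, $H$ or the MLP width. "Large $T$" has the same dependence. Put

$$\Lambda_T=T^{1/(r+1)}\log^9T.$$

### 3.2 Main Results

**Theorem 1 (Optimal margin).** *Fix $B\ge2$ and $L\ge1$. For large $T$ and every $d\ge4$,*

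$$c\Big(\frac Td+T^{1/(r+1)}\Big)\le\log\frac1{\Delta^\star(T,d)}\le C\Big(\frac Td+\Lambda_T\Big).$$

*The right inequality is achieved by one block with no MLP and $O(\Lambda_T^r)$ heads. The heads share their key and value projections, and all logits lie in $[-1,1]$.*

The pairs responsible for the second term can be chosen before the weights.

**Theorem 2 (Weight-independent twins).** *Fix $\eta>0$. For large $T$, there is a partition of $\mathcal V^T$ into at most $e^{\eta T}$ classes, independent of $B$ and $L$, with the following property. If $x,x'$ share a class, then every $B$-bounded encoder with at most $L$ blocks satisfies*

$$\|m_\theta(x)-m_\theta(x')\|\le C\exp(-cT^{1/(r+1)}).$$

*For $\eta=1/16$, all but a fraction $e^{-T/16}$ of texts share a class with a text at Hamming distance greater than $T/4$.*

Anonymous (2026) shows, under a frequency condition, that random weights separate a given pair almost surely. The next theorem gives the size of the separation at large lengths.

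**Theorem 3 (Random weights).** *Fix an architecture as in Section 3.1, with $d\ge4$ and at least one block. Fix an absolutely continuous law on its parameters, $\alpha\in(0,1)$ and $\eta>0$. For large $T$:*

*(a) Each pair $x\ne x'$ satisfies $\|F_\theta(x)-F_\theta(x')\|\ge e^{-C\Lambda_T}$ with probability at least $1-\alpha$.*

*(b) Each pair in one class of Theorem 2 satisfies $\|F_\theta(x)-F_\theta(x')\|\le e^{-cT^{1/(r+1)}}$ with probability at least $1-\alpha$.*

**Proof roadmap.** RoPE places the positions on an $r$-dimensional torus. A bounded encoder integrates analytic functions on that torus. To accuracy $e^{-n}$, it therefore sees $O(n^r)$ Fourier coefficients with $O(n)$ bits each. Counting forces near-collisions when $n^{r+1}\ll T$ (Appendix A).

The converse must exclude a much closer collision among exponentially many pairs. The difference of two texts is an integer polynomial, and Appendix B shows that it cannot be too small at every low harmonic. Appendix C carries this bound through softmax, pooling and both normalizations. Appendix D passes from a witness to random weights.

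### 3.3 Numerical Consequences

Under arbitrary observation errors of norm at most $2^{-s}$, every text is recoverable exactly when the margin exceeds $2\cdot2^{-s}$. For large $s$, Theorem 1 therefore gives the greatest length supported by this encoder class as

$$\widetilde\Theta\big(\min\{ds,\ s^{r+1}\}\big),$$

where the tilde hides powers of $\log s$. Up to these factors, additional width stops helping at $d=s^r$.

Theorem 1 also holds when a fixed public prefix occupies at most half of the pooled positions. The construction restricts to such inputs, and both counting arguments apply to the remaining $q^{T/2}$ or more texts.

## 4 LIMITATIONS AND PRIVACY IMPLICATIONS

The results are asymptotic, and $T^{1/17}$ grows very slowly. They do not explain the observed reconstruction failures at 16 or 32 tokens or certify a trained checkpoint. The bound $B$ must stay fixed as length and width grow. Causal masks and position-dependent query multipliers are outside the model.

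A factor $\log^9T$ remains between the two exponents in Theorem 1. The witness depends on $T$, and we give no efficient decoder for it. A text's twin need not be natural language, so Theorem 2 is not a privacy guarantee.

## 5 CONCLUSION

For bounded bidirectional RoPE encoders, spherical injectivity can be strengthened to a stretched-exponential margin, and no width permits a better exponent. That exponent is set by the number field spanned by the rotary frequencies. One attention block already attains it.

## A PROOF OF THE NEAR-COLLISION BOUNDS

### A.1 Definitions and Uniform Analyticity

Choose a $\mathbb Z$-basis $\beta=(\beta_1,\dots,\beta_r)$ of $\mathcal L=\sum_\nu\mathbb Z\omega_\nu$. Then $\omega_\nu=a_\nu\cdot\beta$, where the vectors $a_\nu$ generate $\mathbb Z^r$. For $k\in\mathbb Z^r$, let $|k|$ be its maximum norm.

Put $\mathbb T=(\mathbb R/2\pi\mathbb Z)^r$ and $\phi_i=i\beta\in\mathbb T$. We have $R_i=R(\phi_i)$, where $R(\phi)$ rotates plane $\nu$ through $a_\nu\cdot\phi$. A text defines the probability measure

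$$\mu_x=\frac1T\sum_i\delta_{(x_i,\phi_i)}\quad\text{on }\mathcal V\times\mathbb T.$$

Extend the states to functions $z(v,\phi)$, starting from $E(v)$. Compute the logit $s^h$ between $(v,\phi)$ and $(v',\phi')$ using $R(\phi)$ and $R(\phi')$. The attention increment is $W_O\operatorname{diag}(Z_h^{-1})A$, where

$$Z_h=\int e^{s^h}\,d\mu_x(v',\phi'),\qquad A=\int\operatorname{diag}(e^{s^h})\,W_V\mathcal N(z(v',\phi'))\,d\mu_x(v',\phi').\tag{1}$$

The diagonal matrices act by one scalar per head. At $(x_i,\phi_i)$, these functions equal the original states.

Call a family of real vector-valued maps *tame* if its members extend holomorphically to a common complex $\rho$-neighborhood of their domain, with a common bound in Euclidean norm. Their output dimensions may vary.

**Lemma A.1 (Uniform analyticity).** *(i) Over all texts and all $B$-bounded encoders with at most $L$ blocks, the states, normalized states and integrands in (1) are tame functions of the phases.*

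*(ii) For a fixed architecture, the maps $\theta\mapsto m_\theta(x)$, over all texts of all lengths, are tame on every closed ball.*

*Proof.* By Cauchy's estimate, shrinking $\rho$ makes the imaginary parts of a tame family uniformly as small as desired. We use this a bounded number of times per block.

If $z$ is tame, arrange $\|\operatorname{Im}z\|^2\le\epsilon/2$. Then $\operatorname{Re}(z^\top z+\epsilon)\ge\epsilon/2$, so $\mathcal N(z)$ is tame.

The logits are then tame, uniformly over heads. Arrange $|\operatorname{Im}s^h|\le1$. This gives $c\le\operatorname{Re}e^{s^h}\le|e^{s^h}|\le C$, and hence $\operatorname{Re}Z_h\ge c$. Both diagonal matrices have bounded operator norm, whatever $H$ is. The attention increment is therefore tame.

Each coordinate of $W_1\mathcal N(z)$ is tame. On a bounded set with $|\operatorname{Im}t|\le1$, the function $\operatorname{SiLU}(t)=t/(1+e^{-t})$ is holomorphic and bounded. The inequality $\|u\odot v\|\le\|u\|_\infty\|v\|$ shows that the MLP increment is tame.

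Induction proves (i). For (ii), fix the phases and repeat the argument, treating each weight as a tame function of $\theta$. □

### A.2 Proof of Theorem 2

**Step 1: The partition.** For $v\in\mathcal V$ and $|k|\le n$, round the real and imaginary parts of

$$\frac1T\sum_{i:x_i=v}e^{\mathrm ik\cdot\phi_i}$$

down to multiples of $e^{-n}$. Group texts with identical rounded values. There are at most

$$(4e^n)^{2q(2n+1)^r}\le e^{Cn^{r+1}}$$

classes. This is at most $e^{\eta T}$ for $n=\lfloor c_\eta T^{1/(r+1)}\rfloor$ and small enough $c_\eta$.

**Step 2: Analytic integrands.** Let $x,x'$ share a class, and let the functions $f(v,\cdot)$ be tame. Shifting contours gives $\|\widehat f(v,k)\|\le Ce^{-\rho|k|}$. Expanding in Fourier series,

$$\Big\|\int f\,d(\mu_x-\mu_{x'})\Big\|\le Ce^{-n}+C\sum_{|k|>n}e^{-\rho|k|}\le Ce^{-cn}.\tag{2}$$

**Step 3: Propagation through the blocks.** The two initial state functions agree. Suppose the state functions entering a block differ by at most $Ce^{-cn}$ on $\mathcal V\times\mathbb T$.

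Since $\mathcal N$ is Lipschitz, the logits differ by at most $Ce^{-cn}$, uniformly over heads. The same holds for the integrands in (1). Changing the measure costs another $Ce^{-cn}$, by Lemma A.1 and (2). Since $Z_h\ge c$, the attention increments differ by at most $Ce^{-cn}$.

The MLP is Lipschitz on the unit ball with a width-independent constant, again by $\|u\odot v\|\le\|u\|_\infty\|v\|$. The bound thus persists through $L$ blocks. One more application of (2) handles pooling.

**Step 4: Distant twins.** By Hoeffding's inequality, a Hamming ball of radius $T/4$ contains at most a fraction $e^{-T/8}$ of all texts. If a text has no more distant classmate, its class lies in such a ball. With $\eta=1/16$, these classes together contain at most a fraction $e^{-T/16}$. □

### A.3 The Left Inequality of Theorem 1

We have

$$\|F_\theta(x)-F_\theta(x')\|\le\frac{2\|m_\theta(x)-m_\theta(x')\|}{\|m_\theta(x)\|}.\tag{3}$$

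Theorem 2 therefore gives $\Delta^\star\le Ce^{-cT^{1/(r+1)}}$.

If $q^T$ unit vectors have minimum distance $\Delta>0$, comparing volumes gives $q^T\le(1+2/\Delta)^d\le(4/\Delta)^d$. Hence $\Delta^\star\le4q^{-T/d}$. Averaging the logarithms of the two bounds proves the claim for large $T$. □

## B SMALL VALUES AT THE ROTARY HARMONICS

Put $D=\lceil T^{1/(r+1)}\rceil$, and let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$.

**Proposition B.1.** *For large $T$, let $P\in\mathbb Z[z]$ be nonzero, with $\deg P<T$ and $\|P\|_1\le T^2$. Then some $k\in\mathbb Z^r$ satisfies*

$$|k|\le CD\log^8T,\qquad|P(e^{\mathrm ik\cdot\beta})|\ge e^{-C\Lambda_T}.$$

### B.1 Arithmetic Inputs

We use weak forms of two published results.

- **Approximation to $\pi$** (Nesterenko & Waldschmidt, 1996, Theorem 2, making explicit a result of Feldman). Let $\xi$ be real algebraic of degree at most $r$. If its minimal integer polynomial has $\|\cdot\|_1\le Y$ with $Y\ge3$, then $|\pi-\xi|\ge Y^{-C_r}$.
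- **Mahler measure** (Dobrowolski, 1979). An irreducible integer polynomial of degree $n\ge1$, whose roots are neither zero nor roots of unity, has logarithmic Mahler measure at least $c/\log^3(2n)$.

The first implies

$$|e^{\mathrm ik\cdot\beta}-1|\ge(2|k|)^{-C}\qquad(k\ne0).\tag{4}$$

To see this, let $2\pi j$ be the multiple of $2\pi$ nearest to $k\cdot\beta$. If $j\ne0$, apply the result to $k\cdot\beta/(2j)$, for which $Y=(2|k|)^C$ suffices. If $j=0$, a fixed integer multiple of $k\cdot\beta$ is a nonzero algebraic integer with conjugates of size $O(|k|)$. Its norm gives $|k\cdot\beta|\ge c|k|^{1-r}$.

### B.2 A Set of Sample Points

For a finite set $X\subset\mathbb C$, let $\operatorname{Vd}(X)$ be the product of $|\xi-\xi'|$ over unordered pairs of distinct points.

**Lemma B.2.** *There is a set $\mathcal E$ of $N$ points $e^{\mathrm ik\cdot\beta}$, each with $0<|k|\le CD$, such that*

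$$cD^r\le N\le D^r,\qquad\operatorname{Vd}(\mathcal E)\ge e^{-CT\log T}.$$

*Proof.* For $r=1$, take $k=1,\dots,D$ and apply (4) to the $O(T)$ pairs. Now assume $r\ge2$.

**Step 1: Approximation on the line.** The numbers $k\cdot\beta$ with $k\in\{0,\dots,D\}^r$ are distinct and lie in an interval of length $CD$. Two of them differ by a nonzero $\lambda\in\mathcal L$ with $|\lambda|\le CD^{1-r}$ and coordinates at most $D$ in absolute value.

Since $\mathbb Q\mathcal L$ is a field, a fixed positive integer $s$ satisfies $s\beta_i\beta_j\in\mathcal L$ for all $i,j$. The elements $s\lambda\beta_1,\dots,s\lambda\beta_r$ lie in $\mathcal L$, are rationally independent, and have size $O(D^{1-r})$. Their coordinate vectors have size $O(D)$ and form a basis of $\mathbb R^r$.

For $t\in[0,2\pi D]$, expand $(t/\beta_1,0,\dots,0)$ in that basis and round the coefficients to integers. This gives $k\in\mathbb Z^r$ with

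$$|k|\le CD,\qquad|k\cdot\beta-t|\le C_0D^{1-r},$$

for a constant $C_0\ge1$.

**Step 2: Nearly regular polygons.** Put $n=\lfloor D^{r-1}/C_0\rfloor$. Apply Step 1 to $t=2\pi j/n$ for $1\le j\le nD$. The errors are at most $1/n$, so the resulting vectors $k$ are distinct and nonzero. By (4), the corresponding $N=nD$ points are at mutual distance at least $T^{-C}$.

They form $D$ groups. Each group has one point within arc distance $1/n$ of each $n$th root of unity. Call it the partner of that root.

**Step 3: Products of distances.** Let $|z|=1$, and let $\zeta_0$ be a nearest $n$th root of unity. A root $\zeta$ at cyclic distance $u\ge1$ from $\zeta_0$ has $|z-\zeta|\ge(4u-2)/n\ge2u/n$. Its partner $\xi$ therefore satisfies

$$|z-\xi|\ge\Big(1-\frac1{2u}\Big)|z-\zeta|.$$

The identity $\prod_\zeta(z-\zeta)=z^n-1$ and Wallis's inequality give, respectively,

$$\prod_{\zeta\ne\zeta_0}|z-\zeta|\ge\frac{2n}\pi,\qquad\prod_{u=1}^n\Big(1-\frac1{2u}\Big)^2\ge\frac1{4n}.$$

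Thus the product of distances from $z$ to one group, omitting the partner of $\zeta_0$, is at least $1/(2\pi)$.

For $z\in\mathcal E$, the omitted point is either $z$ itself or at distance at least $T^{-C}$. Multiplying over all points and groups gives $\operatorname{Vd}(\mathcal E)^2\ge T^{-CND}$. Finally, $ND\le CT$. □

### B.3 Cyclotomic Factors

**Lemma B.3.** *Let $P$ be as in Proposition B.1. If $G$ divides $P$ and is a product of cyclotomic polynomials, then*

$$\prod_{\xi\in\mathcal E}|G(\xi)|\ge e^{-CT\log^4T}.$$

*Proof.* For $1\le t\le T$, let $\mathcal Z_t$ be the set of roots of $G$ with multiplicity at least $t$.

**Step 1: High multiplicities are rare.** We claim that

$$|\mathcal Z_t|\le CT\log^4T/t^2.\tag{5}$$

Put $Y=t/(4\log T)$. If $Y<2$, the claim follows from $|\mathcal Z_t|\le T$. Otherwise, suppose $\Phi_n^t\mid P$, and let $\ell\le Y$ be prime. Write $f=\deg\Phi_n$, so that $(\ell-1)f\le\deg\Phi_{n\ell}\le\ell f$.

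Modulo $\ell$, the polynomial $\Phi_{n\ell}$ is a positive power of $\Phi_n$. Hence $\Phi_{n\ell}(\zeta)\in\ell\mathbb Z[\zeta]$ at a root $\zeta$ of $\Phi_n$. Taking norms shows that $\ell^f$ divides $\operatorname{Res}(\Phi_n,\Phi_{n\ell})$. Thus $\ell^{tf}$ divides $\operatorname{Res}(P,\Phi_{n\ell})$. But

$$|\operatorname{Res}(P,\Phi_{n\ell})|\le T^{2\ell f}\le e^{tf/2}<\ell^{tf}.$$

The resultant vanishes, so $\Phi_{n\ell}\mid P$.

An index $n'$ with $\deg\Phi_{n'}\le T$ has at most $1+\log_2T$ distinct prime factors. It therefore arises from at most that many pairs $(n,\ell)$. Summing degrees gives

$$|\mathcal Z_t|\sum_{\ell\le Y}(\ell-1)\le CT\log T.$$

By Chebyshev's estimates, the sum over primes is at least $cY^2/\log Y$. This proves (5).

**Step 2: An energy form.** A root $\zeta$ of $G$ has order $n\le2T^2$. For $\xi\in\mathcal E$, (4) gives

$$|\xi-\zeta|\ge|\xi^n-1|/n\ge T^{-C_1}.$$

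Set $\sigma=T^{-C_1-2}$ and $\varrho=1-\sigma$. For finite subsets $X,X'$ of the unit circle, define

$$I(X,X')=-\sum_{\xi\in X,\,\zeta\in X'}\log|1-\varrho\xi\bar\zeta|=\operatorname{Re}\sum_{u\ge1}\frac{\varrho^u}u\Big(\sum_{\xi\in X}\xi^u\Big)\overline{\Big(\sum_{\zeta\in X'}\zeta^u\Big)}.$$

The series shows that $I$ is positive semidefinite, so it satisfies Cauchy–Schwarz. For $|w|=1$,

$$\sqrt\varrho\,|1-w|\le|1-\varrho w|\le|1-w|+\sigma.$$

For $|X|\le T$, the left inequality gives

$$I(X,X)\le|X|\log(1/\sigma)-2\log\operatorname{Vd}(X)+1.$$

Lemma B.2 now yields $I(\mathcal E,\mathcal E)\le CT\log T$. A nonempty $\mathcal Z_t$ is the root set of a monic squarefree integer polynomial. Its discriminant is a nonzero integer, so $\operatorname{Vd}(\mathcal Z_t)\ge1$. Hence $I(\mathcal Z_t,\mathcal Z_t)\le C|\mathcal Z_t|\log T$.

**Step 3: Summing over multiplicities.** The right inequality, Cauchy–Schwarz and (5) give

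$$-\sum_{\xi\in\mathcal E,\,\zeta\in\mathcal Z_t}\log|\xi-\zeta|\le1+I(\mathcal E,\mathcal Z_t)\le1+\frac{CT\log^3T}t.$$

Summing over $t\le T$ counts each root with its multiplicity and proves the lemma. □

### B.4 Proof of Proposition B.1

After dividing by a power of $z$, assume $P(0)\ne0$.

**Step 1: A second polynomial.** Mahler measure is multiplicative, and that of $P$ is at most $\|P\|_1\le T^2$. By Dobrowolski's bound, $P$ has $s\le C\log^4T$ distinct nonconstant, noncyclotomic irreducible factors.

The absolute logarithmic Weil heights of their roots take at most $s$ values, all positive. Choose an integer $2\le p\le s^2+2$ that is not a ratio of two such values. Raising an algebraic number to the power $p$ multiplies its height by $p$. Therefore every common root of $P(z)$ and $P(z^p)$ is a root of unity.

Their monic greatest common divisor $G$ is thus a product of cyclotomic polynomials. The quotients $A_1=P(z)/G$ and $A_2=P(z^p)/G$ have integer coefficients and are coprime over $\mathbb Q$.

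**Step 2: An integer determinant.** Put $M=(p+1)T$. By Bézout's identity and division with remainder, the polynomials $z^uA_1$ and $z^uA_2$ of degree below $M$ span all polynomials of degree below $M$. Select a basis $S_1,\dots,S_M$ from them. Its coefficient determinant is a nonzero integer.

Define a linear map $\Psi$ from this space to $\mathbb C^M$. The first $N$ coordinates of $\Psi(S)$ are $(GS)(\xi)$ for $\xi\in\mathcal E$. The others are the coefficients of $z^{\deg G+u}$ in $GS$, for $N\le u<M$.

In the monomial basis, $\Psi$ is block triangular. One diagonal block is a Vandermonde matrix with rows scaled by $G(\xi)$. The other is unitriangular because $G$ is monic. Hence

$$|\det\Psi|=\operatorname{Vd}(\mathcal E)\prod_{\xi\in\mathcal E}|G(\xi)|\ge e^{-CT\log^4T}.$$

**Step 3: Comparison.** Let $\tau$ be the maximum of $|P(\xi)|$ and $|P(\xi^p)|$ over $\mathcal E$. Each $GS_j$ is a monomial times $P(z)$ or $P(z^p)$. The first $N$ entries of $\Psi(S_j)$ therefore have modulus at most $\tau$, and the others at most $T^2$. Thus

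$$|\det\Psi|\le|\det(\Psi S_1,\dots,\Psi S_M)|\le M!\,T^{2M}\tau^N.$$

Since $M\le CT\log^8T$, we obtain $\tau^N\ge e^{-CT\log^9T}$. As $N\ge cD^r$, this gives $\tau\ge e^{-C\Lambda_T}$. Every evaluation point has the form $e^{\mathrm ik\cdot\beta}$ with $|k|\le CpD$. □

## C A SIMULTANEOUS BOUNDED WITNESS

### C.1 A Bank of Soft Heads

Put $c_v=v/q$, and define on $\mathbb T$

$$w(\phi)=\exp\Big(\frac1J\sum_\nu\cos(a_\nu\cdot\phi)\Big),\qquad f_x(\phi)=\frac{\sum_jc_{x_j}w(\phi-\phi_j)}{\sum_jw(\phi-\phi_j)}.$$

Let $\bar f_x(\psi)=T^{-1}\sum_if_x(\psi+\phi_i)$. This will be the pooled output of a head with query phase $\psi$.

**Lemma C.1.** *There is a regular grid $\Gamma\subset\mathbb T$ with $O(\Lambda_T^r)$ points such that every pair $x\ne x'$ satisfies*

$$\max_{\psi\in\Gamma}|\bar f_x(\psi)-\bar f_{x'}(\psi)|\ge e^{-C\Lambda_T}.$$

*Proof.* Write $f=f_x-f_{x'}$, $\bar f=\bar f_x-\bar f_{x'}$ and $P(z)=\sum_j(x_j-x'_j)z^j$. For $T\ge q$, this polynomial has $\|P\|_1\le T^2$.

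**Step 1: Separation before pooling.** The $u$th Fourier coefficient of $e^{(\cos t)/J}$ is at least $(2J)^{-|u|}/|u|!$, as its power series shows. Since the $a_\nu$ generate $\mathbb Z^r$, every $k$ equals $\sum_\nu u_\nu a_\nu$ for integers $|u_\nu|\le C|k|$. All contributions to $\widehat w(k)$ are nonnegative, so

$$\widehat w(k)\ge\exp\big(-C|k|\log(2+|k|)\big).$$

The functions $f_x$ and $f_{x'}$ have the same denominator, which is at most $eT$. The numerator of $f$ has Fourier coefficient $q^{-1}\widehat w(-k)P(e^{\mathrm ik\cdot\beta})$ at $-k$. Taking $k$ from Proposition B.1 gives

$$\|f\|_\infty\ge e^{-C_2\Lambda_T}.\tag{6}$$

On a fixed complex neighborhood of $\mathbb T$, we have $c\le\operatorname{Re}w\le|w|\le C$. Thus $f$ is tame, and $|\widehat f(k)|\le Ce^{-\rho|k|}$.

**Step 2: The effect of pooling.** Pooling multiplies $\widehat f(k)$ by

$$\kappa(k)=\frac1T\sum_{j=0}^{T-1}e^{\mathrm ijk\cdot\beta}.$$

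We have $|\kappa(k)|\le1$ and $\kappa(0)=1$. For $0<|k|\le T$, (4) gives

$$|\kappa(k)|\ge\frac{|e^{\mathrm iTk\cdot\beta}-1|}{2T}\ge T^{-C}.$$

**Step 3: Sampling.** For $n\le T$, let $\Gamma$ be the regular grid with $2n+1$ points in each coordinate. Put $\tau=\max_\Gamma|\bar f|$.

For $|k|\le n$, the discrete Fourier coefficient of $\bar f$ has modulus at most $\tau$. It equals the sum of $\widehat f(k')\kappa(k')$ over $k'\equiv k\pmod{2n+1}$. All terms except $k'=k$ have $|k'|>n$. Therefore

$$|\widehat f(k)\kappa(k)|\le\tau+Ce^{-\rho n/2}.$$

Divide by $|\kappa(k)|$, sum over $|k|\le n$, and add the Fourier tail. This gives

$$\|f\|_\infty\le T^C(\tau+e^{-\rho n/2}).$$

Take $n=\lceil2(C_2+1)\Lambda_T/\rho\rceil$, which is at most $T$ for large $T$. Comparison with (6) proves the lemma. □

### C.2 The Right Inequality of Theorem 1

**Step 1: Realizing the heads.** Let $e_0,\dots,e_{d-1}$ be the coordinate vectors, and set

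$$E(v)=e_0+c_ve_1+\sqrt{1-c_v^2}\,e_2.$$

Every embedding has norm $\sqrt2$, so input normalization divides by $a=\sqrt{2+\epsilon}\le2$.

Use one head for each of the $H$ points $\psi\in\Gamma$. Its query and key projections read only $e_0$. In plane $\nu$, they produce

$$J^{-1/2}\big(\cos(a_\nu\cdot\psi),\ \sin(a_\nu\cdot\psi)\big)\qquad\text{and}\qquad J^{-1/2}(1,0).$$

The logit from $i$ to $j$ is then $\log w(\psi+\phi_i-\phi_j)\in[-1,1]$. Each value projection reads $e_1$ and produces $c_v/\sqrt H$ in one coordinate. The query, key and stacked value matrices all have norm $a$.

The head outputs at position $i$ form the vector

$$u_i(x)=H^{-1/2}\big(f_x(\psi+\phi_i)\big)_{\psi\in\Gamma},\qquad\|u_i(x)\|\le1.$$

Let $\bar u(x)$ be its mean over positions. By Lemma C.1, all distinct pairs satisfy $\|\bar u(x)-\bar u(x')\|_\infty\ge\delta$, where $\delta=e^{-C\Lambda_T}$.

**Step 2: Fitting the output into dimension $d$.** We choose $\Pi:\mathbb R^H\to\operatorname{span}(e_3,\dots,e_{d-1})$ with $\|\Pi\|\le1$ and

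$$\|\Pi(\bar u(x)-\bar u(x'))\|\ge\gamma:=\frac\delta H\,q^{-2T/(d-3)}\qquad(x\ne x').$$

If $d-3\ge H$, take a coordinate inclusion. Otherwise, draw the entries independently and uniformly from $[-1/H,1/H]$. The Frobenius norm is then at most one.

For a fixed pair, condition on all columns except one where the difference has modulus at least $\delta$. Each output coordinate lies in $[-\gamma,\gamma]$ with probability at most $\gamma H/\delta$, independently. The pair fails with probability at most $q^{-2T}$. There are fewer than $q^{2T}$ pairs, so a suitable $\Pi$ exists.

**Step 3: Final RMSNorm.** Let $W_O$ act as $\gamma\Pi$ on the head outputs, and set the MLP to zero. Set the final gain to zero on $e_1,e_2$ and to one elsewhere. The final states are

$$t_i(e_0+\gamma\Pi u_i),\qquad t_i=\big(2+\epsilon+\gamma^2\|\Pi u_i\|^2\big)^{-1/2}\ge\tfrac12.$$

The encoder is $2$-bounded, and its pooled means have norm at least $1/2$.

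Write $m_\theta(x)=\bar t(x)(e_0+y(x))$, where $\bar t$ is the mean of the $t_i$. Then $y\perp e_0$ and $\|y\|\le1$. Since $at_i\in[1-\gamma^2/4,1]$, we have $|t_i/\bar t-1|\le\gamma^2/3$. Consequently $\|y-\gamma\Pi\bar u\|\le\gamma^3/3$, and

$$\|y(x)-y(x')\|\ge\gamma^2-\tfrac23\gamma^3\ge\gamma^2/3.\tag{7}$$

**Step 4: Projection to the sphere.** Split $F=F_\theta(x)$ into its $e_0$ coordinate $F_0\ge1/\sqrt2$ and its orthogonal part $F_\perp$. Since $y=F_\perp/F_0$,

$$\|y(x)-y(x')\|\le(\sqrt2+2)\,\|F_\theta(x)-F_\theta(x')\|.$$

The margin is therefore at least $\gamma^2/12$. As $d-3\ge d/4$, this is at least $e^{-C(T/d+\Lambda_T)}$. □

## D PROOF FOR RANDOM WEIGHTS

We use propagation of smallness in the form stated by Apraiz et al. (2014, Theorem 4). Write $\mathbb B_R$ for the ball of radius $R$ about the origin. Suppose $f$ is real analytic on $\mathbb B_{2R}$ and satisfies

$$|\partial^\kappa f|\le M\,|\kappa|!\,(\rho R)^{-|\kappa|}$$

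for every multi-index $\kappa$, where $|\kappa|$ is its order and $0<\rho\le1$. For measurable $S\subset\mathbb B_R$ of positive volume,

$$\sup_{\mathbb B_R}|f|\le C\Big(\frac1{|S|}\int_S|f|\Big)^\vartheta M^{1-\vartheta}.$$

In fixed dimension, $C$ and $\vartheta>0$ depend only on $\rho$ and $|S|/|\mathbb B_R|$.

A tame family on the closed ball $\mathbb B_{2R}$ satisfies these hypotheses uniformly, by Cauchy's estimates. Applying the inequality to a subset of a sublevel set gives the following consequence.

**(S)** For every $v>0$, there is $C$ such that any member with $\sup_{\mathbb B_R}|f|\ge s$, where $0<s\le1/2$, satisfies $|f|\ge s^C$ outside a subset of $\mathbb B_R$ of volume at most $v$.

**Step 1: A witness in a fixed ball.** Given $x\ne x'$, choose a phase from Lemma C.1 whose pooled outputs differ by at least $\gamma=e^{-C\Lambda_T}$. Carry out Appendix C.2 with that single head and with $\Pi$ mapping onto $e_3$. Set the outputs of all other heads and blocks to zero. This also respects any sharing of keys and values.

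The resulting parameter vector lies in a ball independent of $T,x,x'$. At this vector, (7) shows that

$$\mathcal D(\theta)=m_\theta(x)_0\,m_\theta(x')_3-m_\theta(x)_3\,m_\theta(x')_0$$

has modulus at least $\gamma^2/12$. Both $e_0$ coordinates are at least $1/2$.

Choose $R$ so that $\mathbb B_R$ contains all these witnesses and has probability at least $1-\alpha/2$. By absolute continuity, choose $v>0$ so that sets of volume at most $2v$ have probability at most $\alpha/2$.

**Step 2: Part (a).** The functions $\mathcal D$ are tame by Lemma A.1(ii). By (S), with probability at least $1-\alpha$, we have $\theta\in\mathbb B_R$ and $|\mathcal D(\theta)|\ge e^{-C\Lambda_T}$. Both pooled means are then nonzero, and

$$|\mathcal D(\theta)|\le\|m_\theta(x)\|\,\|m_\theta(x')\|\,\|F_\theta(x)-F_\theta(x')\|.$$

The pooled means are uniformly bounded on $\mathbb B_R$, which proves (a).

**Step 3: Part (b).** Apply (S) to $m_\theta(x)_0$ and $m_\theta(x')_0$, with $s=1/2$. With probability at least $1-\alpha$, we have $\theta\in\mathbb B_R$ and both pooled means have norm at least $c$. All encoders in $\mathbb B_R$ are $B$-bounded for one constant $B$. Theorem 2 and (3) prove (b). □
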